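# Age of Information Diffusion without Knowing the Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-stage seeding model of Li and Duan, a platform gives a fresh promotion to one user per round. Promotions spread deterministically over a connected undirected network and replace older ones. Their algorithms use the entire network, and their guarantees deteriorate with its diameter. We ask what can be achieved by a *blind* platform, which sees each user's age of information (AoI) but none of the links.

For the average AoI, knowing the network is worth only a constant factor. Seeding a user with probability proportional to the user's current age gives expected average AoI at most 38 times the optimum, for every network, horizon, seeding interval and common initial age. If accumulated age replaces current age, the worst-case long-run ratio is exactly $8/3$. For the expected peak AoI, the best ratio of a blind policy over all $n$-user instances is $\Theta(\log n/\log\log n)$. Finally, blind policies that lack either randomization or age feedback have polynomially large ratios for the average AoI.

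**Index Terms.** Age of information, multi-stage seeding, unknown topology, randomized algorithms, competitive analysis.

## I. Introduction

A platform that runs a viral marketing campaign often relies on a social network owned by someone else. It can see which promotion each customer holds, but it cannot see who talks to whom. Before paying for that information, it should know how much fresher its promotions could be with it.

Li and Duan [1] measured the freshness of a campaign by the age of information [2] and formulated the resulting multi-stage seeding problems. They established NP-hardness and gave two algorithms. The peak AoI algorithm seeds along a diameter path, with a stated ratio of order $\sqrt{diam(G)}$. The average AoI algorithm ranks users by their total distance to all others, and its ratio grows with the distance from the seeds to the farthest user. Both algorithms need the graph.

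In the AoI literature, age-based and stationary randomized policies have constant ratios for a base station serving its clients directly [3]. Our lower bound on the optimum is a spatial version of the area bounds used there. Age-aware forwarding [4] and the dependence of age on topology [5] have been studied for gossip networks. In our problem, the platform does not know whom a seed will help, and it sees the effect only after an unknown delay.

For one-time influence maximization [6], the value of network information was studied in [7], [8]. One-time seeding with delays is graph burning [9], for which topology-aware algorithms achieve ratio $2.314$ [10], [11]. Burning with random sources was analyzed in [12].

Our methods are closest to those of clustering. Sampling a point in proportion to its cost is the idea behind Meyerson's facility location algorithm [13] and $k$-means++ [14]. Rozhoň [15] proved a tight bound of the form $\log/\log\log$ on the number of rounds of its parallel version, and our peak AoI bounds reflect the same phenomenon. The average AoI needs a different analysis. Seeds lose their value over time, and a user may still look stale when a fresh promotion is already on its way.

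The contributions are as follows. All ratios compare the expected cost of a blind policy with the best schedule for the known graph.

- *A constant ratio for the average AoI over every horizon.* Age-proportional seeding has ratio at most 38 (Theorem V.1). It has no parameters and no memory. No blind policy has ratio below 2 over all instances (Theorem III.4).
- *An exact long-run ratio for accumulated ages.* On each fixed network, seeding in proportion to accumulated age has ratio at most $8/3$ as the horizon grows. This constant is tight for that rule (Theorem V.5).
- *The price of blindness for the peak AoI.* We give a blind policy with ratio $O(\log n/\log\log n)$ and a matching lower bound for all blind policies (Theorems IV.1 and III.3).
- *Necessity of randomization and feedback.* For the average AoI, deterministic blind policies have worst-case ratio $\Omega(n^{2/3})$. Blind policies that ignore the ages have worst-case ratio $\Omega(n^{1/6})$ (Theorem III.4).

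Section II states the model. Section III traces the AoI and gives the lower bounds. Sections IV and V treat the peak and the average AoI. Two deferred proofs are in the Appendix.

## II. System Model and Problem Statement

The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ users and shortest-path distance $dist$. An instance also specifies a seeding interval $\Delta\ge1$, an initial age $A_0\ge1$ and a horizon $T\ge1$.

Seeding continues throughout the horizon. Round $i$ takes place at time $t_i=1+i\Delta$, for $i=0,\dots,m$, where $m=\lfloor (T-1)/\Delta\rfloor$. In this round the platform gives promotion $i$ to a seed $s_i$, and users may be chosen repeatedly. Promotions cross one edge per unit of time, and users keep the freshest one. Thus

$$A(v,t)=1+t-\max\{t_j:\ t_j+dist(s_j,v)\le t\}.$$

If the set is empty, $v$ is *uninformed* and $A(v,t)=A_0+t$. We use the two objectives of [1].

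**Objective 1 (peak AoI).** Minimize $A^{\rm peak}=\max_v\sup_{0\le t\le T}A(v,t)$.

**Objective 2 (average AoI).** Minimize $A^{\rm avg}=\frac1{nT}\sum_v\int_0^TA(v,t)\,dt$.

**Definition II.1 (Blind policy).** A blind policy chooses $s_i$ from the users' labels, its own random bits, and the ages observed up to time $t_i$, before promotion $i$ is issued.

The *ratio* of a policy on an instance is its expected objective divided by the minimum over all seed sequences. Our lower bounds hold even if the policy also knows $T$ and the unlabeled graph. Our upper bounds use only that $dist$ is a metric, so they also cover fixed, symmetric, heterogeneous link delays.

We write $x_+=\max\{x,0\}$.

## III. AoI Tracing and Lower Bounds

### A. Decomposition of the AoI

We measure time in rounds. Put $\tau=(t-1)/\Delta$, $\delta=dist/\Delta$ and $c=A_0/\Delta$. For $\tau\ge0$, define the *first arrival time* and the *lag* of $v$ by

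$$H(v)=\min_j\{j+\delta(s_j,v)\},\qquad B(v,\tau)=\tau-\max\big(\{0\}\cup\{j:\ j+\delta(s_j,v)\le\tau\}\big).$$

Then

$$\frac{A(v,t)}{\Delta}=\frac1\Delta+B(v,\tau)+c\,\mathbf 1[H(v)>\tau].\tag{1}$$

Let $B_i(v)$ be the lag and $W_i$ the set of uninformed users at $\tau=i$, both computed before promotion $i$ is issued. We have $V=W_0\supseteq W_1\supseteq\cdots$.

Throughout, $u_0,\dots,u_m$ is an optimal sequence for the objective under discussion, with first arrival times $H^*$ and lags $B^*$. By (1), its total age over $[t_0,t_m]$ is $\Delta^2\Gamma$, where $\Gamma=\Gamma_0+\Gamma_B+\Gamma_H$ and

$$\Gamma_0=\frac{nm}\Delta,\qquad \Gamma_B=\sum_v\int_0^mB^*(v,\tau)\,d\tau,\qquad \Gamma_H=c\sum_v\min\{H^*(v),m\}.$$

Since $B^*(v,\tau)\ge\tau-\lfloor\tau\rfloor$, we have $\Gamma_B\ge nm/2$.

**Lemma III.1.** For any numbers $\alpha_v\ge0$,

$$\Gamma_B\ \ge\ m\sum_v\alpha_v-\frac12\sum_v\alpha_v^2-\frac12\sum_{j=1}^m\sum_v\big(\alpha_v-\delta(u_j,v)\big)_+^2 .$$

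*Proof.* At any time, $B^*(v,\tau)$ equals either $\tau$, or $\tau-j$ for some $j\ge1$ with $\tau-j\ge\delta(u_j,v)$. Integrating each possibility separately gives

$$\int_0^m(\alpha_v-B^*(v,\tau))_+\,d\tau\le\frac{\alpha_v^2}2+\frac12\sum_{j=1}^m(\alpha_v-\delta(u_j,v))_+^2 .$$

Now use $B^*\ge\alpha_v-(\alpha_v-B^*)_+$ and sum over $v$. ∎

### B. Limits of Blind Policies

Call the seed $s_i$ *new* if $s_i\in W_i$.

**Lemma III.2.** The first arrival times depend only on the new seeds and their rounds. If the labels are assigned to the vertices uniformly at random, then a new seed of a blind policy is uniform on $W_i$, conditionally on the earlier seed vertices.

*Proof.* If $s_i\notin W_i$, then $j+\delta(s_j,s_i)\le i$ for some $j<i$. By the triangle inequality, $s_i$ improves no first arrival time.

For the second claim, fix the policy's random bits. Users in $W_i$ have never been seeded and have identical age histories. Permuting their labels therefore changes neither the observations nor the earlier seeds. The policy names the same label under all these equally likely assignments. ∎

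**Theorem III.3.** For every blind policy and every sufficiently large $n$, there is an instance on an $n$-vertex tree, with $\Delta=A_0=1$, on which the peak AoI ratio is $\Omega(\log n/\log\log n)$.

*Proof.* Let $g\ge2$, $r=g^2$ and $b=12gr^3$. Take a backbone path with $(g-1)gr$ edges, and mark $g$ hubs on it at spacing $gr$. To hub $l$ attach $L_l=b^{g-l+1}$ paths of length $r$, called legs. The vertices of these legs, excluding the hub, form *group* $l$.

This tree has $g^{O(g)}$ vertices. Choose the largest $g$ for which it has at most $n$, so that $g=\Omega(\log n/\log\log n)$. Add the remaining vertices to group 1 as leaves of the first hub. Set $T=gr+1$ and assign the labels at random.

A platform that knows the graph can cycle through every $r$th backbone vertex. There are at most $r$ such vertices, and every user is within distance $r$ of one. The optimal peak is therefore at most $2r+2$.

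Let *stage* $l$ consist of the rounds $(l-1)r\le i<lr$. A round of stage $l$ is *lucky* if its seed is new and lies outside groups $1,\dots,l$.

Suppose that we are in stage $l$ and no round has been lucky. New seeds in earlier groups are farther than $gr$ from group $l$. New seeds in group $l$ were chosen no earlier than round $(l-1)r$. Hence the tip of a leg of group $l$ that contains no new seed is not reached before $\tau=lr$. At least $L_l-gr\ge L_l/2$ users are thus uninformed.

The later groups and the backbone contain at most $2rL_l/b+r^2\le3r^2L_l/b$ users. By Lemma III.2, the current round is lucky with probability at most $6r^2/b=1/(2gr)$.

With probability at least $1/2$, none of the first $gr$ rounds is lucky. Some user then remains uninformed for all $\tau<gr$. The expected peak is at least $gr/2$, and this holds for some fixed labeling. ∎

**Theorem III.4.** For the average AoI, the following hold already on trees with $\Delta=1$.

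1. Every blind policy has worst-case ratio at least 2.
2. Every deterministic blind policy has worst-case ratio $\Omega(n^{2/3})$ on $n$-user instances.
3. Every blind policy that ignores the observed ages has worst-case ratio $\Omega(n^{1/6})$ on $n$-user instances.

The proof is in Appendix A. Part 2 covers the baseline of [1] that seeds an oldest user, when ties are broken by label.

## IV. Peak AoI Minimization Algorithm

The following policy matches Theorem III.3 up to a constant factor.

> **Algorithm 1 (Explore and Repeat).** While some user is uninformed, seed a uniformly random uninformed user. Once a first round $L$ has $W_L=\varnothing$, repeat $s_0,\dots,s_{L-1}$ cyclically.

Let $\lambda>1$ solve $\lambda^\lambda=n$, so that $\lambda\sim\ln n/\ln\ln n$.

**Theorem IV.1.** On every instance, the peak AoI ratio of Algorithm 1 is at most $12\lambda+13$.

*Proof.* Let $P$ be the optimal peak. No age exceeds $A_0+T$. If the optimum leaves a user uninformed throughout $[0,T)$, the ratio is 1. If $T\le1+\Delta$, then $P\ge\max\{A_0,T\}$ and the ratio is at most 2.

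Otherwise, $P\ge1+\Delta$ and $P\ge A_0+1+\Delta\max_vH^*(v)$. Put $K=\lfloor\max_vH^*(v)\rfloor+1$, so that $\Delta K\le2P$. Assign each user to an optimal seed attaining $H^*(v)$. This partitions $V$ into at most $K$ clusters, each of $\delta$-diameter at most $2K$.

For the analysis, let the algorithm run beyond $T$. Divide the rounds into phases of length $3K$, and let $M_q=|W_{3Kq}|$. Let $\pi_i$ be the conditional probability, given the past, that round $i$ places the first seed in some cluster. Then $\mathbb E\sum_i\pi_i\le K$.

A cluster seeded by the end of the first $K$ rounds of phase $q$ is fully informed when phase $q+1$ begins. So in each of those $K$ rounds, all users of $W_{3K(q+1)}$ are uninformed and lie in unseeded clusters. On every sample path with $M_{q+1}\ge1$, these rounds therefore have $\pi_i\ge M_{q+1}/M_q$.

Let $J$ be the last index with $M_J\ge1$. The product of the ratios $M_{q+1}/M_q$ over $q<J$ is at least $1/n$. The AM–GM inequality gives

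$$1\ \ge\ \mathbb E\sum_{q<J}\frac{M_{q+1}}{M_q}\ \ge\ \mathbb E\big[Jn^{-1/J}\big].$$

The function $x\mapsto xn^{-1/x}$, taken to be 0 at 0, is convex and increasing, and it equals 1 at $\lambda$. Jensen's inequality yields $\mathbb EJ\le\lambda$. Hence $\mathbb EL\le3K(\lambda+1)$.

Each repetition of the sequence reaches every user within $L$ rounds, so all lags are at most $2L$. By (1), the expected peak is at most $A_0+1+2\Delta\,\mathbb EL\le P+12P(\lambda+1)$. ∎

## V. Average AoI Minimization Algorithms

### A. A Constant Ratio over Every Horizon

> **Algorithm 2 (Age-Proportional Seeding).** In each round, seed user $v$ with probability proportional to the current age of $v$.

**Theorem V.1.** On every instance, the average AoI ratio of Algorithm 2 is at most 38.

For comparison, consider a line with $\Delta=A_0=1$ and $T=n/4$. The $k$-minisum algorithm of [1] seeds only the middle quarter and leaves a constant fraction of the users uninformed. Its average AoI is $\Omega(n)$, whereas cycling through $\sqrt n$ evenly spaced users achieves $O(\sqrt n)$.

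By (1), the normalizing sum in round $i$, divided by $\Delta$, is

$$S_i=\frac n\Delta+\sum_vB_i(v)+c|W_i|.$$

Assume for now that $m\ge1$, and put $S=\mathbb E\sum_{i=1}^mS_i$. We bound the last two terms separately, each in terms of the optimum and of $S$ itself.

To deal with delayed feedback, we introduce a quantity that responds to a seed at once. For $1\le i\le m+1$, the *virtual lag* of $v$ is

$$a_i(v)=\min\Big\{i,\ \min_{j<i}\max\{i-j,\ \delta(s_j,v)\}\Big\}.$$

It is used only in the analysis.

**Lemma V.2.** For every seed sequence, all $1\le i\le m$ and all users $u,v$:

1. $1\le a_i(v)\le B_i(v)$ and $|a_i(u)-a_i(v)|\le\delta(u,v)$;
2. $a_{i+1}(u)\le1+\min\{a_i(u),\delta(s_i,u)\}$;
3. $\sum_{i=1}^mB_i(v)\le2\sum_{i=1}^ma_i(v)$.

*Proof.* Either $B_i(v)=i$, or $B_i(v)=i-j$ for some $j<i$ with $\delta(s_j,v)\le i-j$. In both cases $a_i(v)\le B_i(v)$. The remaining claims in parts 1 and 2 follow directly from the definition.

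For part 3, let $x\ge0$ be an integer. We claim that

$$B_i(v)>2x\quad\Longrightarrow\quad a_{i-x}(v)\ge x+1.\tag{2}$$

Since $B_i(v)$ is an integer and is at most $i$, we have $i-x\ge x+1$. If the conclusion fails, some $j<i-x$ therefore has $i-x-j\le x$ and $\delta(s_j,v)<x+1$. Then $\delta(s_j,v)<i-j\le2x$, so $B_i(v)\le2x$. This proves (2). Consequently,

$$\sum_iB_i(v)\le2\sum_{x\ge0}\#\{i:B_i(v)>2x\}\le2\sum_{x\ge0}\#\{i:a_i(v)\ge x+1\}\le2\sum_ia_i(v).\qquad∎$$

**Lemma V.3.** $\ \mathbb E\sum_{i=1}^m\sum_vB_i(v)\le8\Gamma_B+\sqrt{8\Gamma_BS}$.

*Proof.* Fix a user $u$. By parts 2 and 1 of Lemma V.2,

$$a_i(u)+1-a_{i+1}(u)\ \ge\ \big(a_i(u)-\delta(s_i,u)\big)_+\ \ge\ \big(a_i(s_i)-2\delta(s_i,u)\big)_+ .$$

The left side sums to at most $m$ over $i=1,\dots,m$, because $a_1(u)=1\le a_{m+1}(u)$. Given the past, $v$ is seeded with probability at least $a_i(v)/S_i$. Therefore

$$\mathbb E\sum_{i=1}^m\frac{Q_i(u)}{S_i}\le m,\qquad\text{where}\quad Q_i(u)=\sum_v\big(a_i(v)-2\delta(u,v)\big)_+^2 .$$

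The same bound holds for the average $Q_i=\frac1m\sum_{j=1}^mQ_i(u_j)$ over the optimal seeds. The Cauchy–Schwarz inequality now removes the random normalizer:

$$\mathbb E\sum_i\sqrt{Q_i}\le\Big(\mathbb E\sum_i\frac{Q_i}{S_i}\Big)^{1/2}S^{1/2}\le\sqrt{mS}.\tag{3}$$

Next, fix a round $i$ and a sample path. Put $Z_i=\sum_va_i(v)$, $\gamma=\Gamma_B/m$ and $\beta=Z_i/(2Z_i+Q_i)\le1/2$. Apply Lemma III.1 with $\alpha_v=\beta a_i(v)$. We have $a_i(v)\le m$ and $(\beta a-\delta)_+\le\beta(a-2\delta)_+$, so

$$\gamma\ \ge\ \beta Z_i-\frac{\beta^2}2(Z_i+Q_i)\ \ge\ \frac{Z_i^2}{2(2Z_i+Q_i)} .$$

It follows that $Z_i\le4\gamma+\sqrt{2\gamma Q_i}$. By (3), $\mathbb E\sum_iZ_i\le4\Gamma_B+\sqrt{2\Gamma_BS}$. Part 3 of Lemma V.2 completes the proof. ∎

We turn to the uninformed users, whose cost dominates when $A_0$ is large. All initial ages are equal, so $s_0$ is uniform. For $0\le\sigma\le1$, the triangle inequality for $\min\{\sigma,\delta\}$ gives

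$$\mathbb E\sum_v\min\{\sigma,\delta(s_0,v)\}\le2\sum_v\min\{\sigma,\delta(u_0,v)\}=2\sum_v\min\{\sigma,H^*(v)\}.\tag{4}$$

**Lemma V.4.** $\ c\,\mathbb E\sum_{i=1}^m|W_i|\le3\Gamma_H+4\sqrt{\Gamma_HS}$.

*Proof.* Put $h=\sum_v\min\{H^*(v),m\}$, so that $\Gamma_H=ch$. Let $N_v$ be the number of rounds $i\in\{1,\dots,m\}$ with $v\in W_i$. A user with $H^*(v)>m$ has $N_v\le\min\{H^*(v),m\}$. Partition the other users into $V_0,\dots,V_m$ so that each $v\in V_j$ has $H^*(v)=j+\delta_v$, where $\delta_v=\delta(u_j,v)$.

Let $\rho_j$ be the first round $i\ge0$ with $\delta(s_i,u_j)\le i+\frac12$, or $\infty$ if there is none. Put $e_v=\lceil\delta_v-\frac12\rceil\ge0$. Call $v\in V_j$ *active* in round $i\in\{1,\dots,m\}$ if $v\in W_i$ and $e_v\le i\le\rho_j$. This is determined before $s_i$ is drawn. Let $y_v$ be the number of rounds in which $v$ is active.

*Step 1: bounding the waiting time by the active time.* The active rounds of $v\in V_j$ are those from $\max\{1,e_v\}$ to $\min\{N_v,\rho_j\}$. Hence $\min\{N_v,\rho_j\}\le y_v+(e_v-1)_+$.

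If $\rho_j$ is finite, $v$ is informed by time $2\rho_j+\frac12+\delta_v$, so $N_v\le2\rho_j+e_v$. In all cases,

$$N_v\le2\min\{N_v,\rho_j\}+e_v\le2y_v+2(e_v-1)_++e_v\le2y_v+3\delta_v .$$

Let $Y_{ij}$ count the active users of $V_j$ in round $i$, and let $Y_i=\sum_jY_{ij}$. Summing over all users gives

$$\sum_{i=1}^m|W_i|\le3h+2\sum_{i=1}^mY_i.\tag{5}$$

*Step 2: bounding the active time.* If an active user of $V_j$ is seeded in round $i$, then $\rho_j=i$. This happens at most once for each $j$. Each uninformed user is seeded with probability at least $c/S_i$, so

$$\mathbb E\Big[\sum_i\frac{cY_{ij}}{S_i}\,\Big|\,s_0\Big]\le1\quad\text{for every }j.$$

Moreover,

$$Y_i^2\le\sum_jY_{ij}\Big(|V_j\cap W_1|+2\sum_{l>j}|V_l|\Big),$$

and the factor in parentheses depends only on $s_0$. By (4) with $\sigma=1$, we have $\mathbb E|W_1|\le2h$. Thus

$$\mathbb E\sum_i\frac{cY_i^2}{S_i}\le\mathbb E|W_1|+2\sum_ll\,|V_l|\le4h .$$

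The Cauchy–Schwarz inequality gives $c\,\mathbb E\sum_iY_i\le2\sqrt{\Gamma_HS}$. Substituting into (5) proves the lemma. ∎

*Proof of Theorem V.1.* On $[0,\min\{T,t_1\})$, the ages under different schedules differ only in the last term of (1). By (4), the expected total age on this interval is at most twice that of the optimum. This settles the case $m=0$.

Let $m\ge1$. We have $\sqrt{8\Gamma_BS}\le S/6+12\Gamma_B$ and $4\sqrt{\Gamma_HS}\le S/4+16\Gamma_H$. Lemmas V.3 and V.4 therefore give

$$S\le\Gamma_0+20\Gamma_B+19\Gamma_H+\tfrac5{12}S,$$

so $S\le\frac{240}7\Gamma<35\Gamma$.

Ages grow at rate at most one. The expected total age on $[t_1,T]$ is thus at most $\Delta^2(S+nm/2)\le36\Delta^2\Gamma$, which is at most 36 times the optimal total. Adding the first interval gives 38. ∎

### B. An Exact Long-Run Ratio

For long campaigns, one counter per user gives a much smaller constant.

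> **Algorithm 3 (Accumulated-Age Seeding).** In round $i$, seed user $v$ with probability proportional to $\int_0^{t_i}A(v,t)\,dt$.

**Theorem V.5.** For every fixed $G$, $\Delta$ and $A_0$, Algorithm 3 satisfies

$$\limsup_{T\to\infty}\frac{\mathbb E A^{\rm avg}_{\rm ALG}}{A^{\rm avg}_{\rm OPT}}\le\frac83 .$$

For this algorithm, the constant cannot be lowered, even on trees with $\Delta=A_0=1$.

We first study seeds drawn independently from a fixed distribution $p$ in all rounds $i\in\mathbb Z$. Let $f_v(p)$ be the expected lag of $v$, averaged over one round.

**Lemma V.6.** For every distribution $p$ and every user $u$, $\ \sum_vp_v\big(f_v(p)-2\delta(u,v)\big)_+\le1$.

*Proof.* Whatever $u$ holds is available to $v$ after a delay $\delta(u,v)$. Hence $f_v\le f_u+\delta(u,v)$. It therefore suffices to prove $\Phi(f_u)\le1$, where

$$\Phi(x)=\sum_vp_v(x-\delta(u,v))_+=\int_0^x\phi(y)\,dy,\qquad\phi(y)=\sum_{v:\,\delta(u,v)\le y}p_v .$$

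Consider a time with fractional part $\sigma$. The promotions issued $\sigma+l$ rounds earlier, for $l=0,1,\dots$, have had time to reach $u$ independently, with probabilities $\phi(\sigma+l)$. If $\ell$ is the first successful index, the lag is $\sigma+\ell$. Since $\phi$ is nondecreasing,

$$\mathbb E\,\Phi(\sigma+\ell)\le\mathbb E\sum_{l=0}^{\ell}\phi(\sigma+l)=\sum_{l\ge0}\Pr[\ell\ge l]\,\phi(\sigma+l)=1 .$$

Average over $\sigma$ and apply Jensen's inequality to the convex function $\Phi$. ∎

*Proof of the upper bound in Theorem V.5.* Implied constants may depend on $G$, $\Delta$ and $A_0$. Define

$$C_i(v)=\Delta^{-2}\int_0^{t_i}A(v,t)\,dt,\qquad\Sigma_i=\sum_vC_i(v),\qquad p^i=C_i/\Sigma_i,\qquad X_i=C_{i+1}-C_i .$$

Let $R=\lceil\max_{u,v}\delta(u,v)\rceil$. For $i\ge R$, the vector $X_i$ is a fixed function of $s_{i-R},\dots,s_i$, with entries in $[\frac12,R+2]$. In particular, $p^{i+1}-p^i=O(1/i)$.

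Let $\mathcal F_j$ be the history before $s_j$ is drawn. Given $\mathcal F_{i-R}$, the law of $s_{i-R},\dots,s_i$ is within total variation distance $O(1/i)$ of independent draws from $p^{i-R}$. Thus

$$\mathbb E[X_i(v)\mid\mathcal F_{i-R}]=\frac1\Delta+f_v(p^{i-R})+O(1/i).\tag{6}$$

We use a quadratic potential, as in the analysis of regret matching [16]. Fix $u$, and put $\kappa_v=1/\Delta+2\delta(u,v)$ and $D_i(v)=(C_i(v)-i\kappa_v)_+$. Since $D_i=D_{i-R}+O(1)$,

$$D_{i+1}(v)^2\le D_i(v)^2+2D_{i-R}(v)\big(X_i(v)-\kappa_v\big)+O(1).$$

Also, $0\le D_{i-R}(v)\le\Sigma_{i-R}\,p^{i-R}_v=O(i)$. By (6) and Lemma V.6,

$$\mathbb E\sum_vD_{i+1}(v)^2\le\mathbb E\sum_vD_i(v)^2+2\,\mathbb E\Sigma_{i-R}+O(1).$$

Let $\mu=\limsup_i\mathbb E\Sigma_i/i$. Summing the last inequality gives, for every $u$,

$$\mathbb E\sum_vD_i(v)^2\le(\mu+o(1))\,i^2.\tag{7}$$

Now take $\alpha_v=\frac12\big(C_i(v)/i-1/\Delta\big)$. These numbers are nonnegative and bounded, and $(\alpha_v-\delta(u,v))_+=D_i(v)/(2i)$. Apply Lemma III.1 for an arbitrary horizon, take expectations, and use (7):

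$$\frac{\Gamma_0+\Gamma_B}m\ \ge\ \frac{\mathbb E\Sigma_i}{2i}-\frac{\mu+o(1)}8-O(1/m).$$

Here $o(1)$ refers to $i\to\infty$. Letting $i$ grow along a subsequence attaining $\mu$ yields $\Gamma/m\ge\frac38\mu-O(1/m)$. The algorithm's expected total age is at most $\Delta^2\,\mathbb E\Sigma_{m+1}\le\Delta^2(\mu m+o(m))$, which proves the bound. Tightness is proved in Appendix B. ∎

## VI. Concluding Remarks

When promotions spread deterministically over an undirected network, observing the users' ages can replace knowledge of the links. The loss is a constant factor for the average AoI and, in the worst case, a factor $\Theta(\log n/\log\log n)$ for the peak AoI. The lower bound for the peak arises during the initial search for uninformed users.

The best blind ratio for the average AoI over all horizons lies between 2 and 38, and we have not determined it. The value $8/3$ is exact for Algorithm 3, but we do not claim that it is optimal among blind policies, which may learn the graph during a long campaign. Our proofs use symmetric, deterministic delays. They do not cover directed networks or probabilistic forwarding.

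## Appendix

### A. Proof of Theorem III.4

*Part 1.* Join $N$ legs of length $r$ at a hub, and attach $M$ leaves to the end of each leg. Let $T=2r+1<N$ and assign the labels at random.

As long as every new seed is a leaf, at least $(N-T)M$ leaves stay uninformed, because leaves on different legs are at distance $2r+2$. By Lemma III.2, the probability that some new seed is not a leaf is at most $T(Nr+1)/((N-T)M)$. Letting $M\to\infty$ and then $N\to\infty$, the expected total age per user is at least $(1-o(1))A_0T$.

Seeding the hub informs everyone by time $r+2$, and gives total age per user at most $A_0(r+2)+T^2$. Letting $A_0\to\infty$ and then $r\to\infty$ gives the ratio 2.

*A common instance for parts 2 and 3.* Attach a path of $\ell=\lceil n^{2/3}\rceil$ vertices to a hub, and make all other users leaves of the hub. Let $A_0=1$ and $T=\lfloor\ell/2\rfloor$. One schedule seeds the hub in every second round and otherwise cycles through $O(\sqrt\ell)$ evenly spaced path vertices. Its average AoI is $O(1+\ell^{3/2}/n)=O(1)$.

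*Part 2.* We assign the labels while simulating the policy. Whenever it names an uninformed label, we place that label at the uninformed path vertex farthest from the hub. Other vertices receive arbitrary unused labels when they are first reached, or at the end of the simulation. The resulting fixed labeling reproduces the simulation.

The informed users form an end segment of the path that grows by at most two vertices per round. No leaf of the hub is informed by time $T$. The average AoI is therefore $\Omega(T)=\Omega(n^{2/3})$.

*Part 3.* Under a random labeling, each seed is a uniformly distributed vertex. Let $a=\lfloor\sqrt n/4\rfloor$. Consider a time $t\ge a$ and a path vertex farther than $a$ from the hub. Its age is at most $a$ only if one of the last $a$ seeds lies at distance less than $a$ from it. This has probability at most $2a^2/n\le1/8$. The expected average AoI is therefore $\Omega(\ell a/n)=\Omega(n^{1/6})$. ∎

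### B. Tightness in Theorem V.5

Fix $\varepsilon>0$ and a large integer $r$. The *skeleton* consists of a hub, $r^2$ short legs of length $r$, and $r$ long legs of length $r^2$. Attach $M$ leaves to the end of each short leg and $rM$ leaves to the end of each long leg. The two groups of leaves, called short and long, have equal size.

All ages lie between 1 and a bound depending only on $r$. For sufficiently large $M$, the skeleton is therefore seeded with probability at most $r^{-3}$ in every round, and its contribution to the average AoI is negligible.

*The optimum.* Seed the hub once in every $\lceil\sqrt r\rceil$ rounds, and otherwise cycle through the ends of the long legs. The long-run mean ages of the two groups are at most $r+O(\sqrt r)$ and $r/2+O(\sqrt r)$. The optimum is thus at most $3r/4+O(\sqrt r)$.

*Independent seeds.* Consider a distribution $p$ that gives the skeleton probability at most $r^{-3}$. With probability $1-O(r^{-2})$, none of the last $2r$ seeds is in the skeleton. The leaves on all but at most $2r$ short legs then have lag at least $2r$. For large $r$, the mean of $f_v(p)$ over the short group is therefore at least $(2-\varepsilon)r$.

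For an integer $z\le r^2$, a long leaf has lag at least $z$ unless one of the last $z$ seeds is in the skeleton or is a leaf of the same leg. Suppose that $p$ gives the long group probability at most $1/2$. By convexity, the mean of $f_v(p)$ over this group is at least

$$\sum_{z=1}^{r^2}\Big(1-\frac1{2r}-\frac1{r^3}\Big)^z\ge(2-\varepsilon)r$$

for large $r$.

*The algorithm.* Along each residue class modulo $R+1$, the variables $X_i(v)-\mathbb E[X_i(v)\mid\mathcal F_{i-R}]$ are bounded martingale differences. By (6) and the strong law for martingales, almost surely

$$C_i(v)=\sum_{j<i}\big(1+f_v(p^j)\big)+o(i).$$

Let $x_i$ and $y_i$ be the means of $C_i$ over the short and long groups. Then $x_i\ge(2-\varepsilon)ri-o(i)$.

Let $j\le i$ be the last round with $y_j\ge x_j$, which exists because $y_0=x_0$. In every round after $j$, up to $i$, the long group has probability below $1/2$. Hence

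$$y_i\ \ge\ x_j+(i-j-1)(2-\varepsilon)r-o(i)\ \ge\ (2-\varepsilon)ri-o(i).$$

Both groups have long-run mean age at least $(2-\varepsilon)r$ almost surely, and so also in expectation by Fatou's lemma. Letting $M\to\infty$, then $r\to\infty$, and then $\varepsilon\to0$, the ratio approaches $2/(3/4)=8/3$. ∎
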